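# Beyond the Tangent Plane: Sharp Global Approximation of Uncertainty Regions

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction: Application Examples · Related Works · Main Contribution
2. Approximating Sets and their Guarantees: Local Approximation · Global Approximation

A. Proofs

## Abstract

Let $\Phi:\mathbb R^N\to\mathbb R^M$ have an $L$-Lipschitz Jacobian. Munier, Soubies and Weiss approximate the region $\{\|\Phi(x)-\Phi(x^\star)\|\le\varepsilon\}$, inside a ball of radius $\delta$, by a $D$-dimensional manifold. Their error bound is $2\varepsilon/(\sigma^\star-L\delta)$, where $\sigma^\star$ is the $(N-D)$-th singular value of the Jacobian at $x^\star$. It requires $\delta<\sigma^\star/L$.

We remove this restriction and the factor 2. Suppose that the same singular value is at least $\sigma$ on the region, and that $L\varepsilon<\sigma^2$. For $D\ge2$, the region then maps continuously to a $D$-dimensional polyhedron, with any error larger than $\varepsilon/\sqrt{\sigma^2-L\varepsilon}$. This bound involves neither the radius, nor the dimensions, nor a spectral gap. The condition $L\varepsilon<\sigma^2$ is sharp, and the leading term is optimal for each individual mapping. Under a gap condition, or for $D=1$ and smaller $\varepsilon$, we obtain a global $\mathcal C^1$ manifold with the same leading term.

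**Keywords:** Inverse problem, uncertainty quantification, Alexandrov width

## 1. Introduction

Let $\Phi:\mathbb R^N\to\mathbb R^M$ be a $\mathcal C^1$ forward model and $x^\star$ an estimate of its input. Norms are Euclidean or operator norms, and balls $\mathcal B(x,r)$ are closed. The inputs near $x^\star$ that fit the data up to a tolerance $\varepsilon$ form the *uncertainty region*

$$\mathcal U_\delta^\varepsilon\stackrel{\rm def}{=}\{x\in\mathcal B(x^\star,\delta):\ \|\Phi(x)-\Phi(x^\star)\|\le\varepsilon\}.$$

Write $\sigma_1(x)\ge\dots\ge\sigma_N(x)$ for the singular values of the Jacobian $J(x)$, completed by zeros. The Jackpot method of Munier et al. (2025) minimizes the misfit on parallel slices, orthogonal to the $D$ weakest right singular vectors of $J(x^\star)$. Their main guarantee (Theorem 12 with Proposition 11) concerns $\mathcal C^2$ maps with an $L$-Lipschitz Jacobian. It bounds the Hausdorff distance between $\mathcal U_\delta^\varepsilon$ and the manifold of minimizers by

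$$\frac{2\varepsilon}{s},\qquad\text{provided that}\quad s\stackrel{\rm def}{=}\sigma_{N-D}(x^\star)-L\delta>0.\tag{1}$$

**Main objective** Find how well $\mathcal U_\delta^\varepsilon$ can be approximated in dimension $D$ when $\delta$ is arbitrary, knowing only $L$ and a lower bound for $\sigma_{N-D}$ on the region.

### 1.1 Application Examples

#### 1.1.1 A Rotation Ambiguity

Take $\Phi(x)=\frac12\|x\|^2$, $x^\star=e_1$ and $D=N-1$. The bound (1) stops at $\delta=1$, and no graph over a hyperplane describes the whole sphere of exact solutions. Yet $\sigma_1^2\ge1-2\varepsilon$ throughout the region. For $\varepsilon<1/3$ and $\delta\ge3$, Theorem 6 returns the entire sphere.

#### 1.1.2 A Bilinear Model

Take $\Phi(x)=(\frac12(x_1^2+x_2^2),\,x_1x_3)$ on $\mathbb R^3$ and $x^\star=e_1$. The exact solutions form a circle crossed by two lines at $\pm e_2$. Since $\sigma_2(e_2)=0$, we take $D=2$.

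There is no spectral gap, as $\sigma_1(x^\star)=\sigma_2(x^\star)$. Moreover, every possible Jackpot slice direction lies in $\ker J(e_2)$. Theorem 5 still applies for all $\delta$ and all $\varepsilon\le1/4$, with $L=\sqrt2$ and $\sigma^2=1-2\varepsilon$.

### 1.2 Related Works

#### 1.2.1 Local Descriptions

The closest work is Munier et al. (2025), whose setting and secant estimate we use. Curvature conditions for uniqueness in nonlinear least squares are classical (Chavent, 2009). So is the Lipschitz stability of minimizers under quadratic growth (Bonnans and Shapiro, 2000).

Newton's method with a pseudo-inverse goes back to Ben-Israel (1966), and Dedieu and Kim (2002) treat Jacobians of constant rank. Zeng (2021) truncates the singular value decomposition and proves local convergence near semiregular zeros, also for perturbed equations. Theorem 6 analyzes the continuous version of this iteration on the whole region. Its limit set is an analogue of the ridges of Genovese et al. (2014).

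#### 1.2.2 Global Descriptions

Local approximations cannot simply be patched. Balitskiy and Berdnikov (2020) construct spaces whose unit balls are all nearly one-dimensional, while the global width is large.

We instead bound Morse indices, following Andreotti and Frankel (1959). Passing from vanishing cohomology to the existence of maps is a standard theme of dimension theory (Alexandroff, 1932; Dranishnikov, 1991). Building selections one skeleton at a time is also standard (see Gutev, 2018). The difficulty here is to avoid losing accuracy at each skeleton. We overcome it with the theorem of Hilton (1955) and the resolutions of Dold and Puppe (1961).

### 1.3 Main Contribution

Our main result is Theorem 5, the bound stated in the abstract. To our knowledge, it is the first guarantee of this kind that needs neither a fixed slicing nor a spectral gap. Proposition 8 and Corollary 9 establish its optimality. Theorems 6 and 7 produce global smooth manifolds. Theorem 2 concerns Jackpot itself, and improves (1) by a factor that tends to 2 as $\varepsilon\to0$.

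## 2. Approximating Sets and their Guarantees

Throughout, $1\le D<N$ and $\varepsilon,\delta,L>0$. We write

$$\mathcal B=\mathcal B(x^\star,\delta),\qquad \mathcal U=\mathcal U_\delta^\varepsilon,\qquad R=\Phi-\Phi(x^\star),\qquad F=\tfrac12\|R\|^2,$$

and we assume that $J$ is $L$-Lipschitz on $\mathcal B$.

The Hausdorff distance $d_{\mathcal H}$ alone cannot rank nonlinear approximations, since a long curve can pass near every point of a ball. We therefore also ask that each point be sent *continuously* to its approximation.

**Definition 1 (Alexandrov width)** *A $D$-polyhedron is a finite union of simplices of dimension at most $D$ in $\mathbb R^N$. For a compact set $\mathcal S$,*
$$w_D(\mathcal S)\stackrel{\rm def}{=}\inf_T\ \max_{x\in\mathcal S}\|T(x)-x\|,$$
*where $T$ ranges over continuous maps from $\mathcal S$ to $D$-polyhedra.*

Allowing $D$-manifolds as targets does not lower this infimum. Indeed, a compact subset of such a manifold has arbitrarily fine open covers of multiplicity at most $D+1$. A partition of unity then maps it to a $D$-polyhedron with arbitrarily small displacement.

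### 2.1 Local Approximation

Let $W$ be spanned by the $N-D$ leading right singular vectors of $J(x^\star)$. We define the Jackpot set with the ball constraint inside the optimization:

$$T(x)\stackrel{\rm def}{=}\operatorname*{argmin}_{c\in(x+W)\cap\mathcal B}F(c),\qquad \mathcal M_\delta^\varepsilon\stackrel{\rm def}{=}T(\mathcal U).\tag{2}$$

**Theorem 2 (A sharper bound for Jackpot)** *Assume that $s>0$ in (1) and $L\varepsilon<s^2$. Then (2) defines a continuous retraction of $\mathcal U$ onto $\mathcal M_\delta^\varepsilon\subseteq\mathcal U$, and*

$$d_{\mathcal H}(\mathcal M_\delta^\varepsilon,\mathcal U)\le\max_{x\in\mathcal U}\|T(x)-x\|\le\varepsilon\sqrt{\frac{2}{s^2+\sqrt{s^4-L^2\varepsilon^2}}}.\tag{3}$$

*The part of $\mathcal M_\delta^\varepsilon$ where $\|R\|<\varepsilon$ and $\|x-x^\star\|<\delta$ is a $D$-dimensional Lipschitz manifold. It is $\mathcal C^1$ if $\Phi$ is $\mathcal C^2$.*

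See Appendix A.1 for the proof. The bound (3) is smaller than $\sqrt2\,\varepsilon/s$ and equals $\varepsilon/s+O(\varepsilon^3)$. The hypothesis $L\varepsilon<s^2$ costs nothing for small $\delta$, since $\varepsilon$ can be replaced by $\max_{\mathcal U}\|R\|$.

**Remark 3** Two examples with $x^\star=0$ and $D=1$ explain this formulation.

- *The ball constraint matters.* Munier et al. (2025) minimize without it and discard the minimizers outside $\mathcal B$. Consider $\Phi(z,w)=(w-z^2/10,\ z^2(z-1)/10)$. For small $\varepsilon$, the set $\{\|R\|\le\varepsilon\}$ has one component near $0$ and one near $(1,1/10)$. Let $\mathcal B$ just touch the second, so that we can take $L\delta<0.9$ while $\sigma_1(0)=1$. At a contact point, $\nabla F$ is nonzero and radial, hence $\partial_wF\ne0$. The retained minimizers miss this point by a distance close to 1.

- *Class $\mathcal C^1$ is not enough.* Munier et al. (2025) leave the manifold structure open in that class. For $\Phi(z,w)=(w,\ z/2-|w|^{3/2})$ and $w>0$, we have $\partial_wF=w^{1/2}(w^{1/2}+\frac32w^{3/2}-\frac34z)$. The local minimizers on the slices therefore form the set
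$$\{w=0,\ z\le0\}\cup\{\tfrac34z=|w|^{1/2}+\tfrac32|w|^{3/2}\}.$$
These are three arcs meeting at $x^\star$. The minimizers are not unique, and their set is not a manifold.

### 2.2 Global Approximation

#### 2.2.1 Approximation Guarantees

**Assumption 4 (A pointwise condition)** *There is $\sigma>0$ such that $\sigma_{N-D}(x)\ge\sigma$ for all $x\in\mathcal U$, and $L\varepsilon<\sigma^2$.*

The singular vectors may rotate along $\mathcal U$, and the singular values may cross. When $s>0$, Weyl's inequality shows that $\sigma_{N-D}\ge s$ on $\mathcal U$.

Call $\varepsilon$ *regular* if no point with $\|R\|=\varepsilon$ is stationary for the minimization of $F$ over $\mathcal B$. If $\Phi$ is smooth, almost every $\varepsilon$ is regular by Sard's theorem.

**Theorem 5 (Global approximation guarantees)** *Let $D\ge2$, let Assumption 4 hold, and take any*
$$\eta>\frac{\varepsilon}{\sqrt{\sigma^2-L\varepsilon}}.$$

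1. *There are a $D$-polyhedron $\mathcal M\subseteq\mathcal B$ and a continuous map $T:\mathcal U\to\mathcal M$ with*
$$\max_{x\in\mathcal U}\|T(x)-x\|\le\eta\qquad\text{and}\qquad d_{\mathcal H}(\mathcal M,\mathcal U)\le\eta.$$
2. *If $2L\varepsilon<\sigma^2$, one can also require $\mathcal M\subseteq\mathcal U_\delta^{\varepsilon'}$ for any given $\varepsilon'>\varepsilon$.*
3. *If $2L\varepsilon<\sigma^2$ and $\varepsilon$ is regular, one can also require*
$$\mathcal M\subseteq\mathcal U_\delta^\varepsilon\subseteq\mathcal M+\mathcal B(0,\eta).$$

The proof occupies Appendix A.2. Roughly, for $\mu<\sigma^2-L\varepsilon$, we allow $x$ to move to any $c$ with $\frac\mu2\|x-c\|^2<F(x)$. The points that cannot reach a given set of destinations form a sublevel set of $F-\frac\mu2\|\cdot\|^2$ plus a convex function. All such functions have Morse index at most $D$. This forces every obstruction to the existence of $T$ to vanish.

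#### 2.2.2 Smooth Manifolds

A spectral gap yields an explicit approximating set. Let $P(x)$ be the orthogonal projection onto the $N-D$ leading left singular vectors of $J(x)$, and let $\dagger$ denote the pseudo-inverse. Below, a *manifold in $\mathcal U$* is the intersection of $\mathcal U$ with an embedded $\mathcal C^1$ submanifold of $\mathbb R^N$.

**Theorem 6 (A global manifold)** *Let $\Phi$ be $\mathcal C^2$ and let $\mathcal U$ lie in the interior of $\mathcal B$. Assume that, on $\mathcal U$,*
$$\sigma_{N-D}\ge\sigma>0,\qquad \sigma_{N-D}-\sigma_{N-D+1}\ge\Delta,\qquad L\varepsilon<\sigma\Delta.$$
*Then $\mathcal M=\{x\in\mathcal U:P(x)R(x)=0\}$ is a $D$-dimensional manifold in $\mathcal U$. The flow $\dot x=-(PJ)^\dagger R$ defines a strong deformation retraction of $\mathcal U$ onto $\mathcal M$. The length of each trajectory, and hence $d_{\mathcal H}(\mathcal M,\mathcal U)$, is at most*
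$$\frac\Delta L\arcsin\frac{L\varepsilon}{\sigma\Delta}=\frac\varepsilon\sigma+O(\varepsilon^3).$$

For curves, the gap can be dispensed with.

**Theorem 7 (The case $D=1$)** *Let $\Phi$ be $\mathcal C^2$ and let $\mathcal U$ lie in the interior of $\mathcal B$. Let Assumption 4 hold with $D=1$ and $25L\varepsilon\le\sigma^2$. Then $\mathcal U$ retracts continuously onto a one-dimensional manifold in $\mathcal U$, with displacement at most $\varepsilon/\sqrt{\sigma^2-13L\varepsilon}$.*

Both results are proved in Appendix A.3.

#### 2.2.3 Optimality

**Proposition 8 (Lower bounds)**

1. *For every $x_0\in\mathcal U_\delta^0$,*
$$w_D(\mathcal U_\delta^\varepsilon)\ge\min\left(\frac{\varepsilon}{\sqrt{\sigma_{N-D}(x_0)^2+L\varepsilon}},\ \delta-\|x_0-x^\star\|\right).$$
2. *If $L\varepsilon=\sigma^2$, there is a smooth map with $L$-Lipschitz Jacobian and $\sigma_{N-D}\equiv\sigma$ on $\mathbb R^N$ such that $w_D(\mathcal U_\delta^\varepsilon)\to\infty$ as $\delta\to\infty$.*

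**Corollary 9 (Exact asymptotics)** *Let $\Phi$ be $\mathcal C^2$ and $1\le D<N$. Assume that $\mathcal U_\delta^0$ lies in the interior of $\mathcal B$ and that $\sigma_{N-D}>0$ on $\mathcal U_\delta^0$. Then*
$$\lim_{\varepsilon\to0}\frac{w_D(\mathcal U_\delta^\varepsilon)}{\varepsilon}=\max_{x\in\mathcal U_\delta^0}\frac1{\sigma_{N-D}(x)}.$$

The proofs are in Appendix A.4. Corollary 9 extends to nonlinear maps the classical formula $\varepsilon/\sigma_{N-D}$ for the width of an ellipsoid.

#### 2.2.4 Discussion

**Radius versus noise level** The bound (1) asks that $J$ vary little over the whole ball. Assumption 4 only asks that it vary by less than $\sigma$ over the distance $\varepsilon/\sigma$, which is the thickness of the region.

**What remains open** We do not know whether Theorem 5 holds for $D=1$ in the full range $L\varepsilon<\sigma^2$. Nor do we know whether the inclusion $\mathcal M\subseteq\mathcal U$ can be kept when $\sigma^2/2\le L\varepsilon<\sigma^2$.

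**Computation** Theorem 5 is an existence result, and its polyhedron need not be a manifold. The maps in Theorems 2 and 6 are explicit, but we have not tested them numerically.

## Appendix A. Proofs

### A.1 Local Approximation

We prove Theorem 2 in a setting that will also serve for Theorem 7. Let $x_0\in\mathcal B$ and $K=\mathcal B\cap\mathcal B(x_0,r)$. Let $W$ be a subspace of dimension $N-D$ on which $\|J(x_0)w\|\ge(s+Lr)\|w\|$, where $s>0$ and $L\varepsilon<s^2$. Assume that either $K=\mathcal B$ or $\mathcal U\cap K\subset\operatorname{int}K$. We minimize $F$ on the slices $(x+W)\cap K$ that meet $\mathcal U$. Theorem 2 is the case $x_0=x^\star$, $r=\delta$.

*Uniqueness.* Let $c\in\mathcal U$ be stationary for $F$ on its slice, and let $x$ be in the same slice. Put $h=\|x-c\|$ and $a=\|R(c)\|$. Integrating $J$ along $[c,x]$ gives
$$\|R(x)-R(c)\|\ge sh,\qquad \|R(x)-R(c)-J(c)(x-c)\|\le Lh^2/2.$$
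Stationarity gives $\langle R(c),J(c)(x-c)\rangle\ge0$. Expanding $\|R(x)\|^2$, we obtain
$$\|R(x)\|^2\ge a^2+(s^2-La)h^2.\tag{4}$$
Hence each slice has exactly one stationary point in $\mathcal U$, its minimizer $T(x)$.

*Displacement.* The right-hand side $\eta$ of (3) solves $\varepsilon^2=s^2\eta^2-L^2\eta^4/4$. Therefore
$$(s^2-La)\eta^2-(\varepsilon^2-a^2)=(a-L\eta^2/2)^2\ge0.$$
For $x\in\mathcal U$, (4) now gives $h\le\eta$. It also gives $h\le\varepsilon/\sqrt{s^2-L\varepsilon}$.

*Continuity.* Let $x_n\to x$ in $\mathcal U\cap K$, and let $c$ be a cluster point of $T(x_n)$. If $K=\mathcal B$, the slices vary continuously, so $c$ minimizes $F$ on the slice of $x$. In the other case, $\nabla_WF(T(x_n))=0$, so $c$ is stationary. In both cases $c=T(x)$.

*Regularity.* Use coordinates $(z,w)\in W^\perp\times W$. By continuity, the minimizers in $\operatorname{int}K$ with $\|R\|<\varepsilon$ form a graph over an open subset of $W^\perp$. For nearby points $(z,w)$ and $(z',w')$ of this graph, (4) yields
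$$\begin{aligned}(s^2-L\varepsilon)\|w-w'\|^2&\le F(z,w')-F(z,w)+F(z',w)-F(z',w')\\&\le\operatorname{Lip}(\nabla F)\,\|z-z'\|\,\|w-w'\|.\end{aligned}$$
So the graph is locally Lipschitz. If $\Phi$ is $\mathcal C^2$, then $\nabla^2_{WW}F\succeq(s^2-L\varepsilon)\mathrm{Id}$ on $\mathcal U\cap K$. By the implicit function theorem, $\{\nabla_WF=0\}$ is then a $\mathcal C^1$ manifold of dimension $D$ near each interior minimizer. ∎

### A.2 Global Approximation

#### A.2.1 A Vanishing Lemma

**Lemma 10** *Let $g$ be smooth and let $\phi_0\le\phi_1$ be finite convex functions on $\mathbb R^N$. Assume that the sets $A_i=\{x\in\mathcal B:g+\phi_i\le0\}$ form a triangulable pair. Assume also that $\nabla^2g$ has at least $N-D$ positive eigenvalues at each point of $A_0$. Then $H^q(A_0,A_1;G)=0$ for all $q>D$ and all abelian groups $G$.*

**Proof** Every cohomology class of a compact triangulable pair in $\mathbb R^N$ extends to a pair $(\Omega_0,\Omega_1)$ of open neighborhoods (Spanier, 1966, Section 6.1). Shrink them so that the Hessian condition holds on $\Omega_0$. It suffices to find a pair $(Y_0,Y_1)$ with $A_i\subseteq Y_i\subseteq\Omega_i$ and no cohomology above degree $D$.

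By compactness, there are a slightly larger concentric ball $\mathcal B'$ and $\kappa>0$ such that
$$\{x\in\mathcal B':g+\phi_i\le4\kappa\}\subseteq\Omega_i.$$
Mollifying with a common kernel gives smooth convex functions $\tilde\phi_0\le\tilde\phi_1$ with $|\tilde\phi_i-\phi_i|\le\kappa$ on $\mathcal B'$. Let $\beta\ge0$ be smooth and convex on $\operatorname{int}\mathcal B'$, zero on $\mathcal B$, and tending to $+\infty$ at $\partial\mathcal B'$.

By Sard's theorem, choose $\kappa_1\in(\kappa,2\kappa)$ and $\kappa_0\in(2\kappa,3\kappa)$ so that $0$ is a regular value of
$$u_i=g+\tilde\phi_i+\beta-\kappa_i.$$
The sets $Y_i=\{u_i\le0\}$ are compact and satisfy $A_i\subseteq Y_i\subseteq\Omega_i$.

Since $u_1>u_0$, the function $h=u_1/(u_1-u_0)$ is smooth, and
$$(u_1-u_0)(h-t)=(1-t)u_1+tu_0.$$
Thus $Y_1=\{h\le0\}$, $Y_0=\{h\le1\}$, and $0$ and $1$ are regular values of $h$. At a critical point with value $t\in(0,1)$,
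$$(u_1-u_0)\nabla^2h=(1-t)\nabla^2u_1+t\nabla^2u_0\succeq\nabla^2g.$$
So $\nabla^2h$ has at least $N-D$ positive eigenvalues near these critical points.

A $\mathcal C^2$-small perturbation, compactly supported in $\{0<h<1\}$, makes $h$ a Morse function there, with all indices at most $D$. By Morse theory (Milnor, 1963, Section 3), $Y_0$ is obtained from $Y_1$, up to homotopy, by attaching cells of dimension at most $D$. ∎

#### A.2.2 A Selection Lemma

We use two classical theorems.

- **Hilton (1955).** For a finite wedge of spheres of dimension $D\ge2$,
$$\pi_j\Big(\bigvee_{a\in I}S^D\Big)=\bigoplus_w\pi_j\big(S^{|w|(D-1)+1}\big).$$
Here $w$ ranges over the basic iterated Whitehead products of the inclusions of the spheres, and $|w|$ is the length of $w$. Each summand is embedded by composition with $w$.

- **Dold–Kan** (Weibel, 1994, Section 8.4). Nonnegative chain complexes of abelian groups are equivalent to simplicial abelian groups. The equivalence sends $C_\bullet$ to an object whose $n$-th term is $\bigoplus_{[n]\twoheadrightarrow[l]}C_l$. It sends chain homotopic maps to simplicially homotopic maps.

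**Lemma 11** *Let $D\ge2$ and let $X$ and $\mathcal N$ be finite simplicial complexes. To each simplex $\nu$ of $\mathcal N$, associate a subcomplex $A_\nu\subseteq X$. Assume that:*

*(a) for each $x\in X$, the set $\mathcal N_x=\{\nu:x\notin A_\nu\}$ is a nonempty contractible subcomplex of $\mathcal N$;*

*(b) $H^q(X,A;G)=0$ for all $q>D$ and all $G$, whenever $A$ is an intersection of one or more sets $A_\nu$.*

*Then there is a continuous map $\xi$ from $X$ to the $D$-skeleton $\mathcal N^{(D)}$ with $\xi(x)\in\mathcal N_x$ for all $x$.*

**Proof** On the relative interior of a simplex $\tau$ of $X$, the complex $\mathcal N_x$ has a constant value $\mathcal N_\tau$, which increases with $\tau$. Its $D$-skeleton $E_\tau$ is $(D-1)$-connected by (a). Hence $E_\tau$ is homotopy equivalent to a finite, possibly trivial, wedge of $D$-spheres. It is simply connected, so base points can be ignored.

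A *system* is a covariant functor $\mathcal G$ from the face poset of $X$ to abelian groups. Its cochains are
$$C^q(\mathcal G)=\bigoplus_{\dim\tau=q}\mathcal G(\tau),$$
with the simplicial coboundary. Short exact sequences of systems give long exact sequences in cohomology, and $H^q(\mathcal G)=0$ for $q>\dim X$.

For a subcomplex $A$, let $G_A$ be the system equal to $0$ on the simplices of $A$ and to $G$ on the others. Then $H^q(G_A)=H^q(X,A;G)$. Call a system *elementary* if it is a finite direct sum of systems $\mathbb Z_{A_\nu}$.

Steps 1 to 3 prove that
$$H^{j+1}\big(\tau\mapsto\pi_j(E_\tau)\big)=0\qquad\text{for all }j\ge D.\tag{5}$$

*Step 1: unions.* If $A^1,\dots,A^m$ are intersections as in (b), then
$$H^q(X,A^1\cup\dots\cup A^m;G)=0\qquad\text{for }q\ge D+m.\tag{6}$$
The case $m=1$ is (b). For $m>1$, set $A'=A^1\cup\dots\cup A^{m-1}$ and consider the Mayer–Vietoris sequence
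$$H^{q-1}(X,A'\cap A^m)\to H^q(X,A'\cup A^m)\to H^q(X,A')\oplus H^q(X,A^m).$$
The set $A'\cap A^m$ is a union of $m-1$ intersections, so both ends vanish by induction.

*Step 2: elementary systems.* By the Hurewicz theorem, $H_D$ is an equivalence from the homotopy category of finite wedges of $D$-spheres to the category of free abelian groups of finite rank. There is therefore a functor $\Pi_j$, in general not additive, with $\pi_j(E)\cong\Pi_j(H_D(E))$ naturally in $E$. We claim that
$$H^q(\Pi_j\mathcal K)=0\qquad\text{for }\mathcal K\text{ elementary and }q\ge j+1.\tag{7}$$

Write $\mathcal K=\bigoplus_{a\in I}\mathbb Z_{A_{\nu_a}}$. Then $\mathcal K(\tau)$ is the coordinate subgroup of $\mathbb Z^I$ indexed by $I_\tau=\{a:\tau\not\subseteq A_{\nu_a}\}$. Consider the retraction of $\bigvee_IS^D$ that collapses the spheres outside $I_\tau$. It fixes the Whitehead products whose letters all lie in $I_\tau$, and kills the others. Hence $\Pi_j\mathcal K(\tau)$ is the sum of the Hilton summands with letters in $I_\tau$. In other words,
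$$\Pi_j\mathcal K\cong\bigoplus_w\big(\pi_j(S^{|w|(D-1)+1})\big)_{A(w)},\qquad A(w)=\bigcup_{a\text{ occurs in }w}A_{\nu_a}.$$
If a nonzero summand involves $m$ distinct letters, then $j\ge m(D-1)+1$. Consequently
$$j+1-(D+m)\ge(m-1)(D-2)\ge0,$$
and (7) follows from (6).

*Step 3: a resolution.* Let $\mathcal H(\tau)=H_D(E_\tau)$. The systems $\mathcal C_n$ of simplicial $n$-chains of $\mathcal N_\tau$ are elementary. By (a), the sequence
$$\cdots\to\mathcal C_{D+2}\to\mathcal C_{D+1}\to\mathcal H\to0$$
is exact. Place $\mathcal C_{D+1}$ in degree zero and apply the Dold–Kan functor. This gives a simplicial system $\mathcal K_\bullet$ with elementary terms, and a map from it to the constant simplicial system $\mathcal H$.

For each fixed $\tau$, all the groups are free, including $\mathcal H(\tau)$. The augmentation is thus a chain homotopy equivalence, and $\mathcal K_\bullet(\tau)\to\mathcal H(\tau)$ is a simplicial homotopy equivalence. Simplicial homotopies are defined by identities between composites of maps, so every functor preserves them. This is the observation of Dold and Puppe (1961). Applying $\Pi_j$ and taking alternating sums of face maps, we get an exact sequence of systems
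$$\cdots\to\Pi_j\mathcal K_1\to\Pi_j\mathcal K_0\to\Pi_j\mathcal H\to0.$$
Exactness is checked at each $\tau$ separately, so the homotopies need not be natural in $\tau$.

Cut this into short exact sequences $0\to\mathcal Z_{n+1}\to\Pi_j\mathcal K_n\to\mathcal Z_n\to0$, with $\mathcal Z_0=\Pi_j\mathcal H$. By (7), each connecting map
$$H^{j+1+n}(\mathcal Z_n)\to H^{j+2+n}(\mathcal Z_{n+1})$$
is injective. These groups vanish once the degree exceeds $\dim X$. This proves (5).

*Step 4: construction.* We build $\xi$ on successive skeleta of $X$, keeping $\xi(\tau)\subseteq E_\tau$. This is possible on $X^{(D)}$ because each $E_\tau$ is $(D-1)$-connected.

Suppose that $\xi$ is defined on $X^{(j)}$, with $j\ge D$. For each oriented $(j+1)$-simplex $\tau$, let $o(\tau)\in\pi_j(E_\tau)$ be the class of $\xi|_{\partial\tau}$. The homotopy addition theorem, applied in $E_{\tau''}$ for each $(j+2)$-simplex $\tau''$, shows that $o$ is a cocycle. By (5), $o=db$ for some $j$-cochain $b$.

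Modify $\xi$ in the interior of each $j$-simplex $\tau'$ by the class $-b(\tau')\in\pi_j(E_{\tau'})$. The new obstruction is $o-db=0$. So $\xi$ extends over each $(j+1)$-simplex $\tau$ with values in $E_\tau$. The induction ends at $\dim X$. ∎

#### A.2.3 Proof of Theorem 5

We prove parts 1 and 2 together. Fix $\mu$ with $\varepsilon^2/\eta^2<\mu<\sigma^2-L\varepsilon$. For part 1, set $\psi=0$. For part 2, require also $\mu\ge L\varepsilon$, and use the Huber misfit
$$\psi(c)=\max_{\|p\|\le\varepsilon}\Big(\langle p,R(c)\rangle-\tfrac12\|p\|^2\Big).$$
It equals $F$ where $\|R\|\le\varepsilon$, and $\varepsilon\|R\|-\varepsilon^2/2$ elsewhere. Each function inside the maximum has an $L\varepsilon$-Lipschitz gradient. In both cases, therefore, $0\le\psi\le F$, and $\Psi=\psi+\frac\mu2\|\cdot\|^2$ is convex and continuous on $\mathcal B$.

*Step 1: semialgebraic data.* Fix a small $\kappa>0$. Dilating about $x^\star$ and mollifying gives smooth maps $R_n\to R$ in $\mathcal C^1(\mathcal B)$, whose Jacobians $J_n$ are $L$-Lipschitz. They satisfy
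$$\nabla^2\tfrac12\|R_n\|^2\succeq J_n^TJ_n-L\|R_n\|\mathrm{Id}.$$
Approximating $\frac12\|R_n\|^2+\kappa/2$ in $\mathcal C^2(\mathcal B)$ for large $n$, we find a polynomial $f$ such that, on $\mathcal B$,
$$F<f<F+\kappa,\qquad\nabla^2f\succeq J^TJ-(L\|R\|+\kappa)\mathrm{Id}.\tag{8}$$
Choose also a maximum $\tilde\Psi$ of finitely many affine functions with $\Psi-\kappa\le\tilde\Psi\le\Psi$ on $\mathcal B$. Set
$$X=\{x\in\mathcal B:f(x)\le\varepsilon^2/2+\kappa\},\qquad g=f-\tfrac\mu2\|\cdot\|^2.$$
We have $\mathcal U\subseteq X\subseteq\mathcal B\cap\{F\le\varepsilon^2/2+\kappa\}$. By compactness, $d_{\mathcal H}(X,\mathcal U)\to0$ as $\kappa\to0$. By (8) and the choice of $\mu$, for small $\kappa$ the matrix $\nabla^2g$ has at least $N-D$ positive eigenvalues everywhere on $X$.

*Step 2: admissible destinations.* For $x\in X$, define the convex set
$$C_x=\{c\in\mathcal B:\ g(x)+\mu\langle x,c\rangle-\tilde\Psi(c)>0\}.$$
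Note the identity
$$g(x)+\mu\langle x,c\rangle-\Psi(c)=f(x)-\psi(c)-\tfrac\mu2\|x-c\|^2.$$
It shows that $x\in C_x$, and that
$$\psi(c)+\tfrac\mu2\|x-c\|^2\le\varepsilon^2/2+2\kappa\qquad\text{for all }c\in C_x.\tag{9}$$

Cover $\mathcal B$ by finitely many sets $V_i=\{c\in\mathcal B:\|c-c_i\|<\kappa\}$, with $c_i\in\mathcal B$. Let $\mathcal N$ be the nerve of this cover. For a simplex $\nu$ of $\mathcal N$, put $V_\nu=\bigcap_{i\in\nu}V_i$ and
$$\phi_\nu(x)=\sup_{c\in V_\nu}\big(\mu\langle x,c\rangle-\tilde\Psi(c)\big),\qquad A_\nu=\{x\in X:g+\phi_\nu\le0\}.$$
The functions $\phi_\nu$ are finite, convex and semialgebraic. A compact semialgebraic set can be triangulated compatibly with finitely many semialgebraic subsets (Bochnak et al., 1998, Theorem 9.2.1). So $X$ is a finite complex with subcomplexes $A_\nu$.

*Step 3: the hypotheses of Lemma 11.* We have $x\notin A_\nu$ exactly when $C_x\cap V_\nu\ne\emptyset$. Thus $\mathcal N_x$ is the nerve of a cover of the nonempty convex set $C_x$ by relatively open convex sets. By the nerve theorem (Hatcher, 2002, Corollary 4G.3), it is homotopy equivalent to $C_x$. This gives (a).

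Let $\phi_0=\frac\mu2\|\cdot\|^2-\varepsilon^2/2-\kappa$, so that $X=\{x\in\mathcal B:g+\phi_0\le0\}$. For a nonempty family $S$ of simplices,
$$\bigcap_{\nu\in S}A_\nu=\{x\in\mathcal B:g+\phi_1\le0\},\qquad\phi_1=\max\Big(\phi_0,\max_{\nu\in S}\phi_\nu\Big).$$
Since $\phi_1$ is convex, Lemma 10 gives (b).

*Step 4: the map.* Take $\xi$ from Lemma 11 and replace it by a simplicial approximation on a subdivision of $X$. Each value stays in the smallest closed simplex that contained it, hence in $\mathcal N_x$. Let $p:\mathcal N\to\mathcal B$ be affine on simplices, with $p(i)=c_i$. Set $T=p\circ\xi$ and $\mathcal M=T(X)$, which is a $D$-polyhedron.

For $x\in X$, choose $\nu\in\mathcal N_x$ containing $\xi(x)$, and $c\in C_x\cap V_\nu$. Every $c_i$ with $i\in\nu$ is within $\kappa$ of $c$, so $\|T(x)-c\|\le\kappa$. By (9),
$$\|T(x)-x\|\le\kappa+\sqrt{(\varepsilon^2+4\kappa)/\mu}.$$
As $\kappa\to0$, this bound tends to $\varepsilon/\sqrt\mu<\eta$, and $d_{\mathcal H}(X,\mathcal U)\to0$. This proves part 1.

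For part 2, (9) also gives $\|R(c)\|\le\varepsilon+2\kappa/\varepsilon$. By uniform continuity of $R$, we get $\mathcal M\subseteq\mathcal U_\delta^{\varepsilon'}$ for small $\kappa$.

*Step 5: exact inclusion.* Let $v(x)=\operatorname{proj}_{\mathcal B}(x-\nabla F(x))-x$. This continuous field satisfies $\langle\nabla F,v\rangle\le-\|v\|^2$. It vanishes only at stationary points, so it has no zero on $\{\|R\|=\varepsilon\}$ when $\varepsilon$ is regular.

By compactness, for each small $t>0$, the map $x\mapsto x+tv(x)$ sends $\mathcal U$ into $\mathcal U_\delta^{\varepsilon''}$ for some $\varepsilon''\in(0,\varepsilon)$. Fix $\eta''$ strictly between $\varepsilon/\sqrt{\sigma^2-L\varepsilon}$ and $\eta$, and take $t\max\|v\|\le\eta-\eta''$. Apply part 2 at level $\varepsilon''$, with accuracy $\eta''$ and $\varepsilon'=\varepsilon$. Composing the two maps proves part 3. ∎

### A.3 Smooth Manifolds

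#### A.3.1 Proof of Theorem 6

The argument applies unchanged to any subset that is both open and closed in $\mathcal U$. Put $k=N-D$ and $Q=\mathrm{Id}-P$. Because of the gap, $P$ and $(PJ)^\dagger$ are $\mathcal C^1$ near $\mathcal U$.

*Step 1: variation of $P$.* We prove an infinitesimal form of the bound of Wedin (1972). Let $P'$ and $Q'$ be the corresponding projections for right singular vectors. A dot denotes the derivative along a vector $v$. Differentiating $PJ=JP'$ gives
$$(Q\dot PP)(PJP')=Q\dot JP'+(QJQ')(Q'\dot P'P').$$
Hence
$$\sigma_k\|Q\dot PP\|\le\|\dot J\|+\sigma_{k+1}\|Q'\dot P'P'\|.$$
The same argument for $J^T$ exchanges the two projected terms, so both have norm at most $\|\dot J\|/\Delta$. Since $\dot P=Q\dot PP+P\dot PQ$, we obtain
$$\|\dot P\|\le L\|v\|/\Delta.\tag{10}$$

*Step 2: manifold structure.* Near $x_0\in\mathcal M$, the map $x\mapsto P(x_0)P(x)R(x)$ has the same zeros as $PR$. It takes values in a space of dimension $k$. For $v\in\operatorname{ran}P'(x_0)$, its derivative at $x_0$ satisfies
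$$\|PJv+P\dot PR\|\ge(\sigma-L\varepsilon/\Delta)\|v\|.$$
It is therefore a submersion at $x_0$, and its zero set is locally a $\mathcal C^1$ manifold of dimension $D$.

*Step 3: convergence.* Along the flow, $\dot R=-PR$, so $\|R\|$ does not increase. As $\mathcal U$ avoids $\partial\mathcal B$, trajectories stay in $\mathcal U$ and exist for all $t\ge0$. The equilibria are the points of $\mathcal M$.

On any other trajectory, put $a=\|PR\|>0$, $b=\|QR\|$ and $\lambda=L/(\sigma\Delta)$. Then $\|\dot x\|\le a/\sigma$, and $\|\dot P\|\le\lambda a$ by (10). Define $\omega=\langle QR,\dot PPR\rangle/(ab)$, with $\omega=0$ where $b=0$. Differentiating $a^2$ and $b^2$ gives, almost everywhere,
$$\dot a=-a+\omega b,\qquad\dot b=-\omega a,\qquad|\omega|\le\lambda a.\tag{11}$$
Hence $a(t)\le\varepsilon e^{-(1-\lambda\varepsilon)t}$. The flow converges uniformly as $t\to\infty$, and so defines a strong deformation retraction onto $\mathcal M$.

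*Step 4: length.* We argue as in Schur's comparison theorem for curves of bounded curvature. Put $\ell(t)=\int_t^\infty a$ and $\theta(t)=\int_t^\infty\omega$, so that $|\theta|\le\lambda\ell$. By (11),
$$\frac{d}{dt}\big(e^{-i\theta}(a+ib)\big)=-ae^{-i\theta}.$$
Integrate from $t$ to $\infty$ and take real parts, using $a(\infty)=\theta(\infty)=0$. Whenever $\lambda\ell(t)\le\pi/2$, we get
$$\varepsilon\ge\int_t^\infty a\cos\theta\ge\int_t^\infty a\cos(\lambda\ell)=\frac{\sin(\lambda\ell(t))}{\lambda}.$$
Since $\lambda\varepsilon<1$, the continuous function $\lambda\ell$ never equals $\pi/2$. It tends to $0$, so it stays below $\pi/2$. Thus $\ell(0)\le\arcsin(\lambda\varepsilon)/\lambda$, and the trajectory has length at most $\ell(0)/\sigma$. ∎

#### A.3.2 Proof of Theorem 7

Put $\rho=L\varepsilon/\sigma^2\le1/25$. Suppose that $x_0\in\mathcal U$ satisfies $\sigma_N(x_0)\ge\sigma/2$. For $x\in\mathcal U$, write $\|x-x_0\|=u\varepsilon/\sigma$. Taylor's formula gives
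$$2\varepsilon\ge\|R(x)-R(x_0)\|\ge\tfrac\varepsilon2(u-\rho u^2).$$
Hence $(u-5)(u-20)\ge0$, that is, $u\le5$ or $u\ge20$.

It follows that the cluster $\mathcal U\cap\mathcal B(x_0,5\varepsilon/\sigma)$ is open and closed in $\mathcal U$. Two clusters that meet are equal, since each lies within $15\varepsilon/\sigma$ of the other's center. Centers of distinct clusters are at least $20\varepsilon/\sigma$ apart, so there are finitely many clusters.

On each cluster, apply Appendix A.1 with $r=6\varepsilon/\sigma$ and $s=\sigma(1-6\rho)$. Take $W$ spanned by the $N-1$ leading right singular vectors at $x_0$. The cluster equals $\mathcal U\cap K$ and lies in $\operatorname{int}K$. It retracts onto its intersection with the $\mathcal C^1$ curve $\{\nabla_WF=0\}$, with displacement at most
$$\frac{\varepsilon}{\sqrt{s^2-L\varepsilon}}\le\frac{\varepsilon}{\sigma\sqrt{1-13\rho}}.$$

The rest of $\mathcal U$ is open and closed, and $\sigma_N<\sigma/2$ there. Theorem 6 applies to it with $\Delta=\sigma/2$. The displacement is at most
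$$\frac{\sigma}{2L}\arcsin(2\rho)\le\frac{\varepsilon}{\sigma\sqrt{1-4\rho^2}}\le\frac{\varepsilon}{\sigma\sqrt{1-13\rho}}.$$
These finitely many retractions have disjoint compact domains, and together they give the result. ∎

### A.4 Optimality

#### A.4.1 Proof of Proposition 8

We first recall why a set containing a flat $(D+1)$-ball $E$ of radius $r$ has $w_D\ge r$. Suppose that $T$ has maximal displacement less than $r$. Let $\mathrm{pr}$ be the orthogonal projection onto the affine hull of $E$. For $p\in E$ near the center, the map $x\mapsto p+x-\mathrm{pr}(T(x))$ sends $E$ to itself. By Brouwer's theorem it has a fixed point, so $p\in\mathrm{pr}(T(E))$. Thus $\mathrm{pr}(T(E))$ contains a $(D+1)$-ball, and $T(E)$ lies in no $D$-polyhedron.

For part 1, put $\sigma_0=\sigma_{N-D}(x_0)$. For $h$ in the span of the $D+1$ weakest right singular vectors at $x_0$, with $x_0+h\in\mathcal B$,
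$$\|R(x_0+h)\|\le\sigma_0\|h\|+\tfrac L2\|h\|^2.$$
This is at most $\varepsilon$ when $\|h\|\le2\varepsilon/(\sigma_0+\sqrt{\sigma_0^2+2L\varepsilon})$. By concavity of the square root, that radius is at least $\varepsilon/\sqrt{\sigma_0^2+L\varepsilon}$.

For part 2, take a smooth unit-speed plane curve $\gamma$ of curvature at most 1, with $\gamma(0)=0$, that runs along the unit circle for all $t\ge t_0$. To build it backwards, leave the circle, travel far in a straight line, make a wide turn until facing the origin, and go straight. Set $x^\star=0$ and
$$\Phi(z,t,w)=\big(\varepsilon\gamma(\sigma t/\varepsilon),\ \sigma w\big),\qquad(z,t,w)\in\mathbb R^D\times\mathbb R\times\mathbb R^{N-D-1}.$$
Then $\sigma_{N-D}\equiv\sigma$, and $J$ is Lipschitz with constant $\sigma^2/\varepsilon=L$. The region contains $\mathcal B\cap\{w=0,\ t\ge t_0\varepsilon/\sigma\}$. For large $\delta$, it therefore contains a flat $(D+1)$-ball of radius $(\delta-t_0\varepsilon/\sigma)/2$. ∎

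#### A.4.2 Proof of Corollary 9

As $\varepsilon\to0$, the compact sets $\mathcal U_\delta^\varepsilon$ decrease to $\mathcal U_\delta^0$. They eventually lie in the interior of $\mathcal B$, and the minimum of $\sigma_{N-D}$ over them tends to its minimum over $\mathcal U_\delta^0$. The upper bound follows from Theorem 5 if $D\ge2$, and from Theorem 7 if $D=1$. The lower bound is Proposition 8, applied at a minimizer of $\sigma_{N-D}$ over $\mathcal U_\delta^0$. ∎

## References

P. Alexandroff. Dimensionstheorie. *Mathematische Annalen*, 106, 1932.

A. Andreotti and T. Frankel. The Lefschetz theorem on hyperplane sections. *Annals of Mathematics*, 69, 1959.

A. Balitskiy and A. Berdnikov. Local-to-global Urysohn width estimates. *arXiv:2008.07718*, 2020.

A. Ben-Israel. A Newton–Raphson method for the solution of systems of equations. *Journal of Mathematical Analysis and Applications*, 15, 1966.

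J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

G. Chavent. *Nonlinear Least Squares for Inverse Problems*. Springer, 2009.

J.-P. Dedieu and M.-H. Kim. Newton's method for analytic systems of equations with constant rank derivatives. *Journal of Complexity*, 18, 2002.

A. Dold and D. Puppe. Homologie nicht-additiver Funktoren. Anwendungen. *Annales de l'Institut Fourier*, 11, 1961.

A. N. Dranishnikov. Extension of mappings into CW-complexes. *Matematicheskii Sbornik*, 182, 1991.

C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Nonparametric ridge estimation. *Annals of Statistics*, 42, 2014.

V. Gutev. Constructing selections stepwise over skeletons of nerves of covers. *arXiv:1809.07745*, 2018.

A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

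P. J. Hilton. On the homotopy groups of the union of spheres. *Journal of the London Mathematical Society*, 30, 1955.

J. Milnor. *Morse Theory*. Princeton University Press, 1963.

N. Munier, E. Soubies, and P. Weiss. Jackpot: Approximating uncertainty domains with adversarial manifolds. *Journal of Machine Learning Research*, 2025.

E. H. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.

P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 12, 1972.

C. A. Weibel. *An Introduction to Homological Algebra*. Cambridge University Press, 1994.

Z. Zeng. A Newton's iteration converges quadratically to nonisolated solutions too. *arXiv:2101.09180*, 2021.
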